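# Generic convergence of an Augmented Lagrangian method to local minimizers subject to minimal infeasibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the constraints of a Nonlinear Programming problem are inconsistent, one would like an algorithm to minimize the objective function among the points of minimal infeasibility. We prove that an Augmented Lagrangian method with locally solved subproblems has this property, in its local form, for almost every problem with a given structure. The data are infinitely differentiable, the non-relaxable set is a polytope, and the constraints are sums of a linear part and nonlinear elements. Each element is perturbed by an affine function of its own variables, and the objective by a linear function. This preserves sparsity, linear constraints, and repeated constraints, so the minimizers of infeasibility need not be isolated. For almost all such perturbations, if the subproblems are solved by descent up to approximate second-order stationarity, the whole sequence converges to a local minimizer of infeasibility that strictly minimizes the objective among the nearby ones. Neither convexity nor a constraint qualification is assumed. We also show that perturbing only the right-hand sides and the objective is not enough, and that finding such a point without increasing the initial infeasibility may require exponentially many evaluations.

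**Key words:** Nonlinear Programming, infeasible problems, least constraint violation, Augmented Lagrangians, generic properties.

## 1 Introduction

We consider optimization problems whose constraints may be inconsistent. If the inconsistency comes from errors in the data, the natural substitute for a solution is a point that minimizes the objective function among the minimizers of the constraint violation. Birgin, Martínez, and Prudente [6] proposed convergence to such a point as the ideal behavior of an algorithm. They proved it for an Augmented Lagrangian method whose subproblems are solved globally and whose large multipliers are reset to zero, and showed that it can fail without the reset. For the affordable version of the method, with locally solved subproblems, they proved that limit points are stationary for the infeasibility and satisfy approximate KKT conditions for an auxiliary problem. They regarded conclusions of this type as the most that standard affordable algorithms can offer.

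The ideal behavior has since been established for broad classes of convex problems [4, 9, 12]. For nonconvex problems, the local methods of [11] again yield stationarity conditions. The analyses in [5, 7] assume second-order sufficient conditions for the infeasibility, under which its minimizer is isolated and the objective function has nothing to choose. Genericity theorems of the usual kind [13, 17] do not settle the question either. They describe feasible points or, when applied to the infeasibility measure, tilt it in all variables and so make its minimizers isolated.

Nonisolated minimizers of infeasibility arise from the structure of a model. The conflict may involve only a few variables, one quantity may be measured twice, or some balance equations may add up to zero. We therefore fix the structure and perturb only the nonlinear functions placed in it. We prove that, almost always, the conflict freezes the arguments of some of these functions and leaves a well-behaved problem in the remaining variables. As a consequence, the affordable method converges to a true local minimizer of the objective function subject to locally minimal infeasibility. This contrasts with the worst case, in which finding a local minimizer is NP-hard even for quadratic programs [1].

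Several ingredients are borrowed. Sard's theorem is used in the spirit of Spingarn and Rockafellar [17]. The description of constraints by elements follows [10], and perturbations that preserve zeros were proposed in [16]. The algorithm is that of [2, 6], with a second-order stopping test of the kind introduced in [3]. To our knowledge, the description of the stationary set of the infeasibility and the resulting convergence theorems are new.

In Section 2 we define the perturbations and the algorithm. In Section 3 we describe the stationary points of the infeasibility. In Section 4 we derive the optimality properties of the algorithm, the main result being Theorem 4.4. Section 5 contains two counter-examples that delimit these results, and Section 6 contains final remarks.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm and $v_+$ the componentwise positive part of $v$. A point $w$ of a set is *stationary* for a function $F$ on that set if $\nabla F(w)^Td\ge0$ for every tangent direction $d$. For a polyhedron $P$ and $w\in P$, we write $C(w)$ for the tangent cone and $T(w)=C(w)\cap -C(w)$. Thus $T(w)$ is the subspace parallel to the smallest face containing $w$. Near $w$, the sets $P$ and $w+C(w)$ coincide. In particular, $w'+d\in P$ whenever $w'\in P$ is close to $w$ and $d\in C(w)$ is small.

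## 2 Structured problems and conceptual algorithm

We consider the problem

$$\text{Minimize } f(x)\ \text{ subject to }\ h(x)=0,\quad g(x)\le0,\quad x\in\Omega, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$, and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^\infty$. The non-relaxable set $\Omega=\{x\mid \underline g(x)\le0\}$ is nonempty and bounded, with $\underline g$ affine. Infeasibility is measured by

$$\Gamma(x)=\tfrac12\left(\|h(x)\|^2+\|g(x)_+\|^2\right).$$

**Definition 2.1.** *A point $x^*\in\Omega$ is a strict local solution of (1) if there is $\kappa>0$ such that every $x\in\Omega$ near $x^*$ satisfies $\Gamma(x)\ge\Gamma(x^*)$ and*

$$\Gamma(x)=\Gamma(x^*)\ \Longrightarrow\ f(x)\ge f(x^*)+\kappa\|x-x^*\|^2 .$$

We write the constraints in the form

$$\begin{pmatrix}h(x)\\ g(x)\end{pmatrix}=b_0+Ax+\sum_{e=1}^q\varphi_e(U_ex)\,b_e. \tag{2}$$

The *elements* $\varphi_e:\mathbb R^{n_e}\to\mathbb R$ are of class $C^\infty$, and the matrices $A,U_e$ and vectors $b_0,b_e$ are arbitrary. Every problem has such a representation. For instance, one may take one element for each nonlinear constraint and let $U_e$ select the variables that enter it nonlinearly. An element may also be shared by several constraints.

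We perturb the problem by the substitutions

$$\varphi_e(y)\leftarrow\varphi_e(y)+u_e^Ty+\beta_e\quad(e=1,\dots,q),\qquad f(x)\leftarrow f(x)+a^Tx. \tag{3}$$

The data $A,U_e,b_0,b_e$, and $\Omega$ are not perturbed. From now on $f,h,g,\varphi_e$, and $\Gamma$ denote the perturbed functions, and "almost every" refers to Lebesgue measure.

For example, two conflicting measurements $\varphi(x)=1$ and $\varphi(x)=3$ are represented by one element, with $b_1=(1,1)^T$. If the perturbed $\varphi$ attains the value 2 on $\Omega$, the global minimizers of infeasibility form the whole level set $\{x\in\Omega\mid\varphi(x)=2\}$. If all constraints are linear, only the objective function is perturbed.

The Lagrangian is $\mathcal L(x,\lambda,\mu)=f(x)+\lambda^Th(x)+\mu^Tg(x)$, and the Augmented Lagrangian is

$$L_\rho(x,\lambda,\mu)=f(x)+\frac\rho2\left(\left\|h(x)+\frac\lambda\rho\right\|^2+\left\|\Big(g(x)+\frac\mu\rho\Big)_+\right\|^2\right).$$

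**Algorithm 2.1.** The parameters are $\rho_1>0$, $\gamma>1$, $\tau\in(0,1)$, a bounded set $\mathcal B\subset\mathbb R^m\times\mathbb R^p_+$, and $(\bar\lambda^1,\bar\mu^1)\in\mathcal B$. For $k=1,2,\dots$:

**Step 1.** Compute an approximate minimizer $x^k\in\Omega$ of $L_k=L_{\rho_k}(\cdot,\bar\lambda^k,\bar\mu^k)$ on $\Omega$.

**Step 2.** Set $\lambda^{k+1}=\bar\lambda^k+\rho_kh(x^k)$ and $\mu^{k+1}=(\bar\mu^k+\rho_kg(x^k))_+$.

**Step 3.** Set $c^k=\big(h(x^k),\max\{g(x^k),-\bar\mu^k/\rho_k\}\big)$. Take $\rho_{k+1}=\rho_k$ if $k=1$ or $\|c^k\|\le\tau\|c^{k-1}\|$, and $\rho_{k+1}=\gamma\rho_k$ otherwise.

**Step 4.** Choose $(\bar\lambda^{k+1},\bar\mu^{k+1})\in\mathcal B$.

Step 4 allows any safeguarding rule, including projection onto a box and resetting to zero. The meaning of Step 1 will be fixed in Section 4.

## 3 The stationary points of the infeasibility

Let $x^*$ be stationary for $\Gamma$ on $\Omega$, and let $r=(h(x^*),g(x^*)_+)$ be its residual. Borrowing a term from rigidity theory, we say that element $e$ is *stressed* at $x^*$ if $b_e^Tr\ne0$. We denote by $PR(x^*)$ the reduced problem

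$$\begin{array}{ll}\text{Minimize}& f(x)\\ \text{subject to}& h(x)=h(x^*),\quad g(x)\le g(x^*)_+,\quad x\in\Omega,\\ & U_ex=U_ex^*\ \text{ for every stressed element } e.\end{array} \tag{4}$$

Without its last line, (4) is the auxiliary problem $PA(x^*)$ of [6]. That line is essential. For the constraint $1+x^2=0$, the gradient vanishes at the minimizer of infeasibility after every small perturbation, so the KKT conditions of $PA(x^*)$ fail for almost every $a$. If $x^*$ is feasible, no element is stressed and (4) is problem (1).

**Theorem 3.1.** *For almost every $(u,\beta)$, the function $\Gamma$ takes finitely many values at its stationary points on $\Omega$, and every such point $x^*$ has the following properties.*

*(a) The feasible set of $PR(x^*)$ is exactly the set of stationary points $x$ with $\Gamma(x)=\Gamma(x^*)$.*

*(b) Near $x^*$, this set is the image under a smooth embedding of a neighborhood of the origin in a polyhedral cone. Its tangent cone at $x^*$ is given by the linearized constraints of $PR(x^*)$.*

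We will use three standard facts.

* **(F1)** If zero is a regular value of a $C^\infty$ map $(y,\theta)\mapsto G(y,\theta)$, then it is a regular value of $G(\cdot,\theta)$ for almost every $\theta$ [14].
* **(F2)** The derivative of a $C^1$ map vanishes at almost every point of its zero set. Indeed, the other zeros lie on countably many hypersurfaces.
* **(F3)** The distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation at that point. The constant depends only on the matrix of the system [15].

We introduce slack variables. Put $w=(x,s)$, $P=\Omega\times\mathbb R^p_+$, and

$$c(w)=(h(x),g(x)+s),\qquad \Phi(w)=\tfrac12\|c(w)\|^2 .$$

After extending $A$ and $U_e$ in the obvious way, $c$ has the form (2). With $w(x)=(x,(-g(x))_+)$ we have $\Gamma(x)=\Phi(w(x))$. Let $\mathcal S$ be the set of stationary points of $\Phi$ on $P$. It consists of the points $w(x)$ with $x$ stationary for $\Gamma$ on $\Omega$, so it is compact.

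To each $w^*\in\mathcal S$ we attach its set $E$ of stressed elements and the objects

$$r=c(w^*),\quad J=c'(w^*),\quad \xi=\nabla\Phi(w^*)=J^Tr,\quad C=C(w^*),\quad T=T(w^*),$$

$$K=\bigcap_{e\in E}\ker U_e,\qquad M=K\cap T,\qquad Z=K\cap\ker J,$$

$$H=\nabla^2\Phi(w^*)=J^TJ+\sum_{e\in E}(b_e^Tr)\,U_e^T\nabla^2\varphi_e(U_ew^*)U_e .$$

If $E$ is empty, $K$ is the whole space. Observe that $Hd=J^TJd$ for $d\in K$, that $HZ=\{0\}$, and that $\xi$ is orthogonal to $T$ and to $Z$.

**Definition 3.1.** *The point $w^*\in\mathcal S$ is regular if:*

*(R1) $b_e\in JM$ for all $e\notin E$;*

*(R2) every $d\in C$ such that $\xi^Td=0$ and $Hd\perp T$ belongs to $K$.*

Condition (R1) says that a change in an unstressed element can be compensated without moving the stressed ones. Condition (R2) says that degenerate directions do not move the stressed elements. Both hold trivially for linear constraints.

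**Lemma 3.1.** *For almost every $(u,\beta)$:*

*(a) every point of $\mathcal S$ is regular;*

*(b) if $w',w''\in\mathcal S$ and $\Phi(w')=\Phi(w'')$, then $c(w')=c(w'')$ and $U_ew'=U_ew''$ for every stressed element $e$.*

*Proof.* The *type* of a point of $\mathcal S$ is the pair formed by the smallest face $\mathcal F$ containing it and its set $E$. There are finitely many types. Fix one. It determines $T$, $K$, and $M$. Let $\theta$ collect the parameters $(u_e,\beta_e)$ with $e\in E$, and $\theta'$ the remaining ones. Define

$$V=AM+\operatorname{span}\{b_e\mid e\notin E\},\qquad \Psi(w)=\tfrac12\|\Pi c(w)\|^2,$$

where $\Pi$ is the orthogonal projection onto $V^\perp$. The map $\Pi c$ does not depend on $\theta'$ and is invariant under translations by $M$. Write the affine hull of $\mathcal F$ as $Y+M$, where the affine space $Y$ is parallel to $T'=T\cap M^\perp$.

Let $w^*\in\mathcal S$ have the given type. Then $r\perp b_e$ for $e\notin E$, and $0=r^TJd=r^TAd$ for $d\in M$. Hence $\Pi r=r$, and

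$$\nabla\Psi(w^*)=\xi,\qquad \nabla^2\Psi(w^*)=H-J^T(I-\Pi)J. \tag{5}$$

Therefore $w^*\in y+M$, where $y$ is a critical point of $\Psi|_Y$ and $(y,\theta)$ belongs to the open set

$$O=\{(y,\theta)\mid y\in Y,\ b_e^T\Pi c(y)\ne0\text{ for all }e\in E\}.$$

*Critical points of $\Psi$.* At $(y,\theta)\in O$, vary $u_e$ by $\delta u_e$ and $\beta_e$ by $-\delta u_e^TU_ey$, for $e\in E$. This leaves $c(y)$ unchanged and changes $\nabla\Psi(y)$ by

$$v=\sum_{e\in E}\big(b_e^T\Pi c(y)\big)U_e^T\delta u_e, \tag{6}$$

which is an arbitrary vector of $K^\perp$. Since $T'\cap K=\{0\}$, the projection of $K^\perp$ onto $T'$ is all of $T'$. By (F1), for almost every $\theta$ the critical points of $\Psi|_Y$ with $(y,\theta)\in O$ are nondegenerate, hence countable. We discard the other values of $\theta$. By the implicit function theorem, the nondegenerate pairs lie on countably many smooth branches $\theta\mapsto y(\theta)$, defined on open sets.

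*Condition (R1).* Fix $\theta$ and one of its critical points $y$. Consider the map

$$(d,\theta')\mapsto(I-\Pi)c(y+d)\in V,\qquad d\in M.$$

Its derivatives with respect to $\beta_e$, $e\notin E$, are the vectors $b_e$. Modulo these vectors, its derivative with respect to $d$ is $A|_M$. So the map is a submersion. By (F1), for almost every $\theta'$ we have $JM=V$ at all its zeros. Every stationary point of the given type arises from such a zero, for one of countably many $y$. The set of parameters for which some such point has $JM\neq V$ is the projection of a Borel set, hence Lebesgue measurable. By Fubini's theorem it is null. Outside it, $JM=V$ and (R1) holds.

*Condition (R2).* For each branch and each face of $P$, apply (F2) to the projection of $\nabla\Psi(y(\theta))$ onto the subspace parallel to that face. Discard the resulting countably many null sets.

Let $w^*$ be as above, and let $T^+$ be parallel to the face $\{w\in P\mid\xi^T(w-w^*)=0\}$. Since $\xi\perp T^+$, the derivative of the corresponding projection vanishes. By (6), for each $v\in K^\perp$ there is $t\in T'$ such that

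$$\nabla^2\Psi(w^*)t+v\perp T^+. \tag{7}$$

Let $d$ be as in (R2), so that $d\in T^+$. From $Hd\perp M$ we get $Jd\perp JM=V$. Then (5) gives $\nabla^2\Psi(w^*)d=Hd\perp T$. By (7), $d^Tv=0$ for all $v\in K^\perp$. Hence $d\in K$.

*Part (b).* The value of $\Psi$ along a branch is a smooth function of $(u,\beta)$. If the branch passes through the critical point associated with $w^*$, the derivatives of this function with respect to $\beta_e$ and $u_e$ are $b_e^Tr$ and $(b_e^Tr)U_ew^*$. These formulae also hold for $e\notin E$, where both sides vanish.

Apply (F2) to the difference of the values of each pair of branches, of any types. Outside a null set, $\Phi(w')=\Phi(w'')$ implies that the residuals satisfy $b_e^Tr'=b_e^Tr''$ for all $e$, and that $U_ew'=U_ew''$ for the stressed elements. Stationarity then gives

$$0\le\nabla\Phi(w')^T(w''-w')=r'^TA(w''-w'),\qquad 0\le r''^TA(w'-w'').$$

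Since $r'-r''$ is orthogonal to every $b_e$, $e\ge1$, we conclude that

$$\|r'-r''\|^2=(r'-r'')^TA(w'-w'')\le0.\qquad\square$$

The next lemma removes the nonlinearity of the unstressed elements by a change of variables.

**Lemma 3.2.** *Let $w^*\in\mathcal S$ be regular. There are an open ball $B$ centered at the origin and a $C^\infty$ diffeomorphism $W$ from $B$ onto a neighborhood of $w^*$, with $W(0)=w^*$ and $W'(0)=I$, such that for all $z\in B$:*

*(a) $W(z)-w^*-z\in M$, and $W(z)\in P$ if and only if $z\in C$;*

*(b) $W(z)+W'(z)(z'-z)\in P$ for all $z'\in B\cap C$;*

*(c) $c(W(z'))=c(W(z))$ whenever $z'\in B$ and $z'-z\in Z$;*

*(d) $W(z)\in\mathcal S$ if and only if $z\in C\cap Z$.*

*Moreover, the $x$-component $X$ of $W$ is an embedding on $B\cap Z$.*

*Proof.* Let

$$R_e(v)=\varphi_e(U_e(w^*+v))-\varphi_e(U_ew^*)-\nabla\varphi_e(U_ew^*)^TU_ev.$$

By (R1), for each $e\notin E$ there is $m_e\in M$ with $Jm_e=b_e$. The map

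$$w=w^*+v\ \longmapsto\ z=v+\sum_{e\notin E}R_e(v)\,m_e$$

has derivative $I$ at $w^*$. Let $W$ be its local inverse. We take $B$ so small that the points in (a) and (b) lie in an open set on which $P$ coincides with $w^*+C$. Since $z-v\in M\subset T$, (a) holds. Differentiation gives $W'(z)d-d\in M$ for all $d$. So the point in (b) lies in $w^*+z'+M$, which proves (b).

For $e\in E$ we have $R_e(v)=R_e(z)$, because $M\subset K$. Hence

$$c(W(z))=r+Jz+\sum_{e\in E}R_e(z)\,b_e. \tag{8}$$

This proves (c). On $B\cap Z$ we have $c(W(z))=r$, so the slack component of $W(z)$ is a smooth function of $X(z)$. This proves the last assertion.

It remains to prove (d). Let $Q$ be the orthogonal projection onto $Z^\perp$, and put $\tilde\Phi=\Phi\circ W$. By (8), $\tilde\Phi(z)$ depends only on $y=Qz$, and

$$\tilde\Phi(z)=\Phi(w^*)+\xi^Ty+\tfrac12y^THy+O(\|y\|^3),\qquad \nabla\tilde\Phi(z)=\xi+Hy+O(\|y\|^2). \tag{9}$$

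The point $W(z)$ belongs to $\mathcal S$ exactly when $z$ is stationary for $\tilde\Phi$ on $C$. If $z\in C\cap Z$, then $\nabla\tilde\Phi(z)=\xi$ and $\xi^Tz=0$, so $z$ is stationary.

Conversely, suppose there are stationary points $z^j\to0$ with $y^j=Qz^j\ne0$. Stationarity on the cone $C$ gives $\nabla\tilde\Phi(z^j)\perp T$ and $\nabla\tilde\Phi(z^j)^Ty^j=\nabla\tilde\Phi(z^j)^Tz^j=0$. Also $\xi^Ty^j\ge0$. The cone $QC$ is polyhedral, hence closed, so a subsequence of $y^j/\|y^j\|$ tends to $Qd$ for some $d\in C$. By (9),

$$\xi^Td=0,\qquad Hd\perp T,\qquad d^THd\le0.$$

By (R2), $d\in K$. Then $\|Jd\|^2=d^THd\le0$, so $d\in Z$. This contradicts $\|Qd\|=1$. Thus (d) holds if $B$ is small enough. $\square$

*Proof of Theorem 3.1.* Take $(u,\beta)$ as in Lemma 3.1. By Lemma 3.2(c,d), $\Phi$ is locally constant on the compact set $\mathcal S$, so it takes finitely many values there.

By Lemma 3.1(b), every stationary $x$ with $\Gamma(x)=\Gamma(x^*)$ is feasible for (4). Conversely, let $x$ be feasible for (4). Put $w^*=w(x^*)$ and $w=(x,g(x^*)_+-g(x))\in P$. Then $c(w)=r$ and $w-w^*\in K$, so $\nabla\Phi(w)=\xi$. Moreover,

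$$\xi^T(w-w^*)=r^TA(w-w^*)=r^T(c(w)-c(w^*))=0.$$

Hence $w\in\mathcal S$, which proves (a).

By Lemma 3.2, the feasible set of (4) coincides with $X(B\cap C\cap Z)$ near $x^*$. Its tangent cone is the $x$-component of $C\cap Z$, which is the linearized cone of (4). $\square$

We now show that, at a regular point, nonnegative curvature on the subspace $T$ suffices for local minimality.

**Lemma 3.3.** *Let $w^*\in\mathcal S$ be regular, and assume that $H$ is positive semidefinite on $T$. There is $\kappa>0$ with the following property. For every $w\in P$ near $w^*$, with $\delta=\operatorname{dist}(w,\mathcal S)$, there is $w'\in P$ such that $\|w'-w\|\le\delta/\kappa$ and*

$$\kappa\delta^2\le\Phi(w)-\Phi(w^*)\le\kappa^{-1}\nabla\Phi(w)^T(w-w'). \tag{10}$$

*Proof.* Let $T_0=\{t\in T\mid Ht\perp T\}$. By (R2), each $t\in T_0$ lies in $K$, and then $\|Jt\|^2=t^THt=0$. So $T_0\subset Z\subset\ker H$.

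Let $d\in C$ satisfy $\xi^Td=0$. Since $Hd\perp T_0$, there is $t\in T$ with $H(d+t)\perp T$. By (R2), $d+t\in K$. Therefore

$$d^THd=\|J(d+t)\|^2+t^THt\ge0.$$

Equality forces $d+t\in Z$ and $t\in T_0$, hence $d\in Z$. Thus $y^THy>0$ for every nonzero $y\in QC$ with $\xi^Ty=0$. Since $\xi^Ty\ge0$ on $QC$, compactness gives $\kappa_0,\kappa_1>0$ such that

$$y^THy\ge\kappa_0\|y\|^2-\kappa_1\|y\|\,\xi^Ty\quad\text{for all }y\in QC.$$

Write $w=W(z)$ and $y=Qz$. By (9), for small $z\in C$, both $\Phi(w)-\Phi(w^*)$ and $\nabla\tilde\Phi(z)^Ty$ lie between fixed positive multiples of $\xi^Ty+\|y\|^2$.

Let $\bar z$ be the projection of $z$ onto $C\cap Z$. By (F3) and Lemma 3.2(d), the numbers $\|z-\bar z\|$, $\|y\|$, and $\delta$ agree up to constant factors. Take $w'=w+W'(z)(\bar z-z)$, which belongs to $P$ by Lemma 3.2(b). Then

$$\nabla\Phi(w)^T(w-w')=\nabla\tilde\Phi(z)^T(z-\bar z)=\nabla\tilde\Phi(z)^Ty,$$

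and (10) follows. $\square$

## 4 Global and local interpretations

Throughout this section $(u,\beta)$ satisfies the conclusions of Lemma 3.1. We cover $\mathcal S$ by finitely many charts $W(B)$ from Lemma 3.2. In each chart, $C$, $Z$, $M$, and $Q$ refer to its center, and we put $F=f\circ X$.

A point of $\mathcal S$ is *doubly stationary* if it is stationary for $f$ on $\mathcal S$. In a chart, this means that it has the form $W(z^*)$ with $z^*$ stationary for $F$ on $C\cap Z$. We write $D$ for the tangent cone of $C\cap Z$ at $z^*$, and $D_0=D\cap-D$.

**Lemma 4.1.** *For almost every $a$, there are finitely many doubly stationary points, and $f$ takes different values at different ones. Moreover, each of them has the following properties in every chart of the cover that contains it.*

*(a) $\nabla F(z^*)^Td>0$ for $d\in D\setminus D_0$, and the quadratic form $\nabla^2F(z^*)$ is nondegenerate on $D_0$.*

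*(b) If $z\in C$ is close to $z^*$, $\varepsilon\ge0$, and*

$$\nabla F(z)^T(z'-z)\ge-\varepsilon\quad\text{for all }z'\in B\cap C\text{ with }z'-z\in Z, \tag{11}$$

*then $\|z-z^*\|=O(\varepsilon+\|Qz\|)$.*

*Proof.* Let $G\subset G'$ be faces of $C\cap Z$. For $z\in B$ in the relative interior of $G$, consider the projection of $\nabla F(z)$ onto $\operatorname{span}G'$. Its derivative with respect to $a$ is surjective, because $X'(z)$ is injective on $Z$. By (F1), for almost every $a$ this map has no zeros if $G'\ne G$, and only nondegenerate zeros if $G'=G$.

Let $G$ be the smallest face containing $z^*$, so that $\operatorname{span}G=D_0$, and let $G'$ be the face exposed by $\nabla F(z^*)$. Then $z^*$ is a zero of the corresponding map. Hence $G'=G$, and (a) follows.

The nondegenerate zeros lie on countably many smooth branches $z(a)$. The gradient of the objective value along a branch is $X(z(a))$. By (F2), for almost every $a$, two doubly stationary points with equal objective values have equal $x$-components, and so coincide.

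Suppose that (b) fails. Then there are $z^j\to z^*$ and $\varepsilon_j$ satisfying (11), with $\varepsilon_j+\|Qz^j\|=o(\|z^j-z^*\|)$. We may assume that $(z^j-z^*)/\|z^j-z^*\|$ tends to a unit vector $d$, which lies in $D$. By (F3) there are $\hat z^j\in C$ with $Q\hat z^j=Qz^j$ and $\|\hat z^j-z^*\|=O(\|Qz^j\|)$. Taking $z'=\hat z^j$ in (11) gives $\nabla F(z^*)^Td\le0$, so $d\in D_0$.

Taking $z'=z^j\pm t$, with $t\in D_0$ small and fixed, gives $\nabla F(z^j)^Tt=O(\varepsilon_j)$. Since $\nabla F(z^*)\perp D_0$, it follows that $\nabla^2F(z^*)d\perp D_0$. This contradicts (a).

By (b) with $\varepsilon=0$, the doubly stationary points are isolated. They form a closed subset of $\mathcal S$, so they are finite in number. $\square$

We call the problem *generic* if the conclusions of Lemmas 3.1 and 4.1 hold. This is the case for almost every $(u,\beta)$ and, given $(u,\beta)$, for almost every $a$. The exceptional sets do not depend on the algorithm or its starting point.

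We now express the algorithm in terms of slack variables. Put

$$w^k=\big(x^k,(-g(x^k)-\bar\mu^k/\rho_k)_+\big),\qquad \Lambda_k(w)=f(x)+(\bar\lambda^k,\bar\mu^k)^Tc(w)+\rho_k\Phi(w).$$

The sequence $\{w^k\}$ is bounded, and $c(w^k)=c^k$. Up to an additive constant, $L_k(x)=\min_{s\ge0}\Lambda_k(x,s)$, and for $x=x^k$ the minimum is attained at $w^k$. By Step 3,

$$\rho_k\to\infty,\quad\text{or else }\{\rho_k\}\text{ is bounded and }\|c(w^k)\|=O(\tau^k). \tag{12}$$

In the assumptions below, $\varepsilon_k\ge0$ and $\varepsilon_k\to0$. We begin with the global interpretation of Step 1.

**Assumption 4.1.** *For all $k$ and all $x\in\Omega$, $L_k(x^k)\le L_k(x)+\varepsilon_k$.*

The following theorem shows that the counter-example of [6] is exceptional. In a generic problem the multipliers need not be reset.

**Theorem 4.1.** *A generic problem has a unique minimizer $\hat x$ of $f$ among the global minimizers of $\Gamma$ on $\Omega$. Under Assumption 4.1, $\{x^k\}$ converges to $\hat x$.*

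*Proof.* Since $\Phi$ is locally constant on $\mathcal S$, a minimizer of $f$ among the global minimizers of $\Phi$ is doubly stationary. By Lemma 4.1 there is only one, say $\hat w$.

We have $\Lambda_k(w^k)\le\Lambda_k(\hat w)+\varepsilon_k$. Let $w^*=(x^*,s^*)$ be a limit point of $\{w^k\}$. By (12), dividing by $\rho_k$ in the first case, $w^*$ is a global minimizer of $\Phi$. By Lemma 3.1(b), $c(w^*)=c(\hat w)$. Drop the nonnegative term $\rho_k(\Phi(w^k)-\Phi(\hat w))$ from the inequality and take limits. This gives $f(x^*)\le f(\hat x)$, so $w^*=\hat w$. $\square$

From here on the subproblems are solved only locally.

**Assumption 4.2.** *For all $k$ and all $x\in\Omega$, $\nabla L_k(x^k)^T(x-x^k)\ge-\varepsilon_k$.*

Since $\Omega$ is a polytope, this follows from Assumption 3.1 of [6] after multiplying $\varepsilon_k$ by a constant.

**Theorem 4.2.** *Let the problem be generic, and let Assumption 4.2 hold. Then $\{x^k\}$ has finitely many limit points. Each limit point $x^*$ is stationary for $\Gamma$ on $\Omega$ and satisfies the KKT conditions of $PR(x^*)$.*

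*Proof.* The slack variables are minimized exactly, so

$$\nabla\Lambda_k(w^k)^T(w-w^k)\ge-\varepsilon_k\quad\text{for all }w\in P. \tag{13}$$

Let $w^k\to w^*=(x^*,s^*)$ along a subsequence. If $\{\rho_k\}$ is bounded, then $c(w^*)=0$. Otherwise, divide (13) by $\rho_k$ and take limits. In both cases $w^*\in\mathcal S$.

Choose a chart containing $w^*$, and write $w^k=W(z^k)$ and $w^*=W(z^*)$. By Lemma 3.2(c), the function $\Lambda_k\circ W-F$ is constant along $Z$. Hence, for $z'\in B\cap C$ with $z'-z^k\in Z$, Lemma 3.2(b) and (13) give

$$\nabla F(z^k)^T(z'-z^k)=\nabla\Lambda_k(w^k)^TW'(z^k)(z'-z^k)\ge-\varepsilon_k. \tag{14}$$

Take $z'=z^k+d$, with $d\in D$ small and fixed. In the limit, $\nabla F(z^*)^Td\ge0$. So $w^*$ is one of the finitely many doubly stationary points. By Theorem 3.1, $\nabla f(x^*)$ has a nonnegative product with every direction in the linearized cone of (4). Farkas' lemma yields the KKT conditions. $\square$

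To obtain minimizers we add a curvature test on a subspace. Let $I_k=\{i\mid g_i(x^k)+\bar\mu_i^k/\rho_k\ge-\varepsilon_k\}$ and

$$H_k=\nabla_x^2\mathcal L(x^k,\lambda^{k+1},\mu^{k+1})+\rho_k\sum_{i=1}^m\nabla h_i(x^k)\nabla h_i(x^k)^T+\rho_k\sum_{i\in I_k}\nabla g_i(x^k)\nabla g_i(x^k)^T.$$

**Assumption 4.3.** *For all $k$, $d^TH_kd\ge-\varepsilon_k\|d\|^2$ whenever $d$ is orthogonal to the gradients of all $\underline g_j$ with $\underline g_j(x^k)\ge-\varepsilon_k$.*

**Theorem 4.3.** *Let the problem be generic, and let Assumptions 4.2 and 4.3 hold. Then every limit point of $\{x^k\}$ is a strict local solution of (1).*

*Proof.* We continue with the subsequence and the chart of the previous proof. For large $k$, every constraint of $P$ that is within $\varepsilon_k$ of being active at $w^k$ is active at $w^*$. Let $d=(d_x,d_s)\in T(w^*)$. Then $d_x$ is admissible in Assumption 4.3, and $(d_s)_i=0$ for $i\in I_k$. Therefore

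$$d^T\nabla^2\Lambda_k(w^k)d\ge d_x^TH_kd_x\ge-\varepsilon_k\|d\|^2\quad\text{for all }d\in T(w^*). \tag{15}$$

If $\rho_k\to\infty$, dividing by $\rho_k$ shows that $\nabla^2\Phi(w^*)$ is positive semidefinite on $T(w^*)$. If $\{\rho_k\}$ is bounded, the same holds because $c(w^*)=0$. By Lemma 3.3, $w^*$ is a local minimizer of $\Phi$, and all nearby points of $P$ with the same value of $\Phi$ belong to $\mathcal S$.

Now let $d\in D_0$. By Lemma 3.2(a), both $D_0$ and $M$ are contained in $T(w^*)$. Hence so are

$$v=W'(z^k)d\in d+M\qquad\text{and}\qquad v'=W''(z^k)[d,d]\in M.$$

By (13), the projection of $\nabla\Lambda_k(w^k)$ onto $T(w^*)$ is $O(\varepsilon_k)$. Since $\Lambda_k\circ W-F$ is constant along $Z$, (15) gives

$$d^T\nabla^2F(z^k)d=v^T\nabla^2\Lambda_k(w^k)v+\nabla\Lambda_k(w^k)^Tv'\ge-O(\varepsilon_k).$$

So $\nabla^2F(z^*)$ is positive semidefinite on $D_0$. By Lemma 4.1(a), it is positive definite there, and $D_0$ is the whole critical cone. This is the second-order sufficient condition for $F$ on the polyhedron $C\cap Z$. Thus $f$ grows quadratically on $\mathcal S$ near $w^*$. Applying both conclusions at the points $w(x)$, for $x$ near $x^*$, we obtain the conditions of Definition 2.1. $\square$

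The last assumption holds whenever each subproblem is solved by a descent method started at the previous iterate.

**Assumption 4.4.** *For all $k\ge2$, $L_k(x^k)\le L_k(x^{k-1})$.*

**Theorem 4.4.** *Let the problem be generic, and let Assumptions 4.2, 4.3, and 4.4 hold. Then the whole sequence $\{x^k\}$ converges to a strict local solution $x^*$ of (1), and*

$$\|x^k-x^*\|=O(\varepsilon_k+1/\rho_k). \tag{16}$$

*If $x^*$ is infeasible, the error is $O(\varepsilon_k+\gamma^{-k})$. If $\{\rho_k\}$ is bounded, it is $O(\varepsilon_k+\tau^k)$.*

*Proof.* Let $w^k\to w^*$ along a subsequence, and put $\delta_k=\operatorname{dist}(w^k,\mathcal S)$. The vectors $\nabla\Lambda_k(w^k)-\rho_k\nabla\Phi(w^k)$ are bounded, and Lemma 3.3 applies at $w^*$. By (10) and (13),

$$\kappa\rho_k\delta_k^2\le\rho_k\big(\Phi(w^k)-\Phi(w^*)\big)=O(\varepsilon_k+\delta_k).$$

Considering separately the cases $\delta_k\le\varepsilon_k$ and $\delta_k>\varepsilon_k$, we obtain

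$$\delta_k=O(\varepsilon_k+1/\rho_k),\qquad 0\le\rho_k\big(\Phi(w^k)-\Phi(w^*)\big)=O(\varepsilon_k+1/\rho_k). \tag{17}$$

Suppose that $w^{k-1}\to w'$ and $w^k\to w''\ne w'$ along a subsequence. We claim that the pair $(\Phi,f)$ is strictly smaller at $w''$ than at $w'$ in the lexicographic order. Assumption 4.4 gives

$$\Lambda_k(w^k)\le\Lambda_k(w^{k-1}). \tag{18}$$

If $\{\rho_k\}$ is bounded, both limits have $\Phi=0$, and (18) gives $f(x'')\le f(x')$.

If $\rho_k\to\infty$, (18) gives $\Phi(w'')\le\Phi(w')$. Suppose that equality holds. Then $c(w'')=c(w')$ by Lemma 3.1(b), so the difference of the multiplier terms in (18) tends to zero. The difference of the penalty terms also tends to zero, by (17) and $\rho_k\le\gamma\rho_{k-1}$. Again $f(x'')\le f(x')$.

In both cases $f(x'')\ne f(x')$ by Lemma 4.1, and the claim is proved.

Assign to each $w^k$ the nearest of the finitely many limit points. From some index on, every change of assignment that occurs is one that occurs infinitely often. By the claim, it strictly decreases $(\Phi,f)$. So the assignment is eventually constant, and $\{w^k\}$ converges to a point $w^*$. Theorem 4.3 applies to the limit.

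In a chart containing $w^*$ we have $\|Qz^k\|=O(\delta_k)$. By (14) and Lemma 4.1(b),

$$\|w^k-w^*\|=O(\varepsilon_k+\delta_k),$$

and (16) follows from (17). If $x^*$ is infeasible, $\|c^k\|$ has a positive limit, so the penalty parameter is eventually increased at every iteration. If $\{\rho_k\}$ is bounded, (10) and (12) give $\delta_k=O(\tau^k)$. $\square$

**Remark.** Assumptions 4.2–4.4 require no global optimization. The first is tested by a linear program and the second by an eigenvalue computation. Fix $k$, with $\varepsilon_k>0$. If a test fails at the current point, a short step towards the violating point, or along the violating direction with a non-ascent sign, stays in $\Omega$ and lowers $L_k$ by an amount bounded away from zero. For the second test this follows from Taylor's formula and the inequality $(t+\delta)_+^2\le t_+^2+2t_+\delta+\delta^2$. Hence finitely many descent steps from $x^{k-1}$ produce an acceptable $x^k$.

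**Remark.** The algorithm of [6] measures complementarity by products at Step 3. When $\rho_k\to\infty$, the proofs of Theorems 4.1–4.3, of convergence in Theorem 4.4, and of (16) use Step 3 only through $\rho_k\le\gamma\rho_{k-1}$. They therefore apply to that algorithm on every generic infeasible problem.

## 5 Counter-examples

### 5.1 Perturbing the right-hand sides is not enough

For feasible problems, the genericity theory of [17] perturbs only the right-hand sides and the objective function. Here the vectors $u_e$ cannot be omitted. Consider

$$\text{Minimize } a^Tx\ \text{ subject to }\ 1+\beta+\varphi(x)=0,\quad x\in[-1,1]^2,\qquad \varphi(x)=x_2^2(x_1^2+x_2^4),$$

with any $\beta>-1$ and any $a$ such that $a_1a_2\ne0$. The minimizers of infeasibility form the segment $x_2=0$, and the origin is not stationary for $f$ on this segment.

Up to a constant, $L_k=a^Tx+t_k\varphi+\frac{\rho_k}{2}\varphi^2$, where $t_k=\bar\lambda^k+\rho_k(1+\beta)$. Take $\rho_1$ large, put $\eta_k=t_k^{-1/5}$, and write $x=(\eta_k^2y_1,\eta_ky_2)$. Uniformly for bounded $y$,

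$$L_k/\eta_k=a_2y_2+y_2^2(y_1^2+y_2^4)+O(\eta_k).$$

The leading function has a unique global minimizer $(0,\bar y)$, with $\bar y\ne0$.

Let $x^k$ minimize $L_k$ on the rectangle $|y_1|\le1$, $|y_2|\le2\gamma|\bar y|$. If $\rho_1$ is large, this rectangle lies in the interior of $\Omega$, and the scaled minimizer is uniformly close to $(0,\bar y)$. So $x^k$ is a local minimizer of the subproblem. The rectangle also contains $x^{k-1}$, because $\eta_{k-1}/\eta_k\le(2\gamma)^{1/5}$. Thus Assumptions 4.2–4.4 hold with $\varepsilon_k=0$. Since the problem is infeasible, $\rho_k\to\infty$, and $\{x^k\}$ converges to the origin.

### 5.2 There is no polynomial bound on the cost

One may ask whether random perturbations also lead to a polynomial cost, as in smoothed analysis [16]. The answer is negative for every algorithm, if the point sought must be no more infeasible than the initial one. The proof hides a long path, as in [8, 18]. The path survives the perturbation because a triangular matrix stays nonsingular under small changes of its nonzero entries, however ill-conditioned it is.

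**Theorem 5.1.** *For each $\ell\ge3$ there is a family of infeasible constraint systems in $3\ell+1$ variables, with a common box $\Omega$, sparsity pattern, and initial point $x^0$, with the following properties. The partial derivatives of each order are bounded on $\Omega$ independently of $\ell$.*

*Add to the constraints a fixed or random affine map, chosen independently of the member of the family, that respects the sparsity pattern. Assume that its Jacobian and its values on $\Omega$ have norm at most $1/400$. Consider any randomized algorithm that evaluates the constraints and their derivatives of all orders at no more than $2^{\ell-2}$ points.*

*Then, for some member of the family, the algorithm returns a point within distance $1/20$ of a stationary point $x^*$ of $\Gamma$ with $\Gamma(x^*)\le\Gamma(x^0)$ with probability at most $11(2/5)^\ell$.*

*Proof.* *Construction.* The variables are $\theta\in[0,1]$, complex numbers $\zeta_1,\dots,\zeta_\ell$ with real and imaginary parts in $[-2,2]$, and $z\in[-2,2]^\ell$. Let $S:\mathbb C\to\mathbb C$ be $C^\infty$, with $S(\zeta)=\zeta^2/|\zeta|^2$ for $|\zeta|\ge1/2$. Put $N=2^{\ell-1}$ and

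$$\Delta=|\zeta_1-e^{i\theta}|^2+\sum_{j<\ell}|\zeta_{j+1}-S(\zeta_j)|^2 .$$

Where $\Delta<1/100$, all $|\zeta_j|$ lie in $(0.9,1.1)$. There we define

$$\alpha_1=\theta+\operatorname{Arg}(\zeta_1e^{-i\theta}),\qquad\alpha_{j+1}=2\alpha_j+\operatorname{Arg}(\zeta_{j+1}/\zeta_j^2),\qquad\alpha=\alpha_\ell .$$

Each principal argument has modulus less than $1/8$, so $|\alpha-N\theta|<N/4$. The function $\alpha$ is a smooth branch of $\arg\zeta_\ell$, so its derivatives are bounded independently of $\ell$.

Let $v_N=0$, and let $v_j$, for the other integers $j$, be independent and uniform in the unit ball of $\mathbb R^\ell$. These vectors index the family. Let $v(t)$ traverse the segment $[v_j,v_{j+1}]$ for $t\in[j,j+1]$, with a fixed smooth parametrization that is constant near the ends. Put $G=\Delta+\|z-v(\alpha)\|^2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(t)=1$ for $t\le1/400$ and $\chi(t)=0$ for $t\ge1/200$. The constraints are

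$$\frac{1+\theta}{200}=0,\qquad \zeta_1-e^{i\theta}=0,\qquad\zeta_{j+1}-S(\zeta_j)=0\quad(j<\ell),$$

$$\chi(G)\,(z-v(\alpha))=0,\qquad \tfrac12-\chi(2G)\le0 .$$

The terms containing $\chi$ are extended by zero where $\Delta\ge1/100$. They are then smooth and satisfy the stated bounds. The initial point is given by $\theta=1$, $\zeta_j=\exp(i2^{j-1})$, and $z=0$.

*Stationary points.* Let $x^*$ be as in the statement. Its violation of the unperturbed constraints has norm at most $1/100+2/400<1/50$. The inequality constraint forces $\chi(2G)>0$. So $G<1/400$, and $\chi(G)=1$ near $x^*$. The equality constraints then give $G\le1/2500$. Hence $\chi(2G)=1$, and the perturbed inequality is strictly satisfied. The bounds on $\zeta$ and $z$ are inactive.

The Jacobian of the perturbed equalities at $x^*$ is block lower triangular. Its diagonal blocks are within $1/400$ of $1/200,I,\dots,I$. Stationarity with respect to $z,\zeta_\ell,\dots,\zeta_1$, in this order, shows that every residual except the first vanishes. The first residual is positive, so $\partial\Gamma/\partial\theta>0$, and therefore $\theta=0$. Thus the $z$-component of $x^*$ is within $1/50$ of $v(\alpha)$ for some $|\alpha|<N/4$.

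*Evaluations.* Fix the perturbation and the random choices of the algorithm. Consider a modified run, in which evaluation number $j$ is answered correctly if $\Delta<1/100$ and $\alpha\ge N-j$, and as if $\chi\equiv0$ otherwise. In this run, the $j$th evaluation point depends only on the $v_t$ with $t>N-j$.

A wrong answer requires $\alpha<N-j$ and $\|z-v(\alpha)\|<1/10$. In that case $v(\alpha)$ is a convex combination of two uniform vectors that are independent of the evaluation point. One of them has weight at least $1/2$ and, given the other, must lie in a ball of radius $1/5$. This has probability at most $5^{-\ell}$. Hence the modified and true runs differ with probability at most $(N/2)5^{-\ell}$.

The output of the modified run is independent of the $v_t$ with $t<N/2$. Place 41 equally spaced points on each of the $N/2$ segments that make up $v([-N/4,N/4])$. If the output is successful, its $z$-component lies within $1/20+1/50+1/40<1/10$ of one of these points. By the same estimate, this has probability at most $41(N/2)5^{-\ell}$.

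The probability of success is therefore at most $21N5^{-\ell}\le11(2/5)^\ell$. Averaging over the perturbation and the choices of the algorithm yields a member of the family for which this bound holds. $\square$

## 6 Final remarks

We have shown that the ideal behavior described in [6] holds, in its local form, for an affordable Augmented Lagrangian method on almost every problem with a given structure. At a stationary point of the infeasibility, the stressed elements are frozen and the others can be made linear by a change of variables. The constraints are then exactly constant along the remaining free directions. In those directions the subproblems see only the objective function, however large the penalty parameter becomes.

The results have limits. They concern the perturbed problem, and its solutions need not be close to those of a degenerate unperturbed one. We have treated only polyhedral non-relaxable sets and the least-squares measure of infeasibility. The constants in (16) depend on the problem, and Theorem 5.1 rules out a general polynomial bound on the evaluations needed to approach a local solution no more infeasible than the initial point. We do not know whether, for polynomial data, a polynomial number of outer iterations suffices with high probability.

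## References

[1] A. A. Ahmadi and J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, *Mathematical Programming* 195, pp. 783–792, 2022.

[2] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, On Augmented Lagrangian methods with general lower-level constraints, *SIAM Journal on Optimization* 18, pp. 1286–1309, 2007.

[3] R. Andreani, E. G. Birgin, J. M. Martínez, and M. L. Schuverdt, Second-order negative-curvature methods for box-constrained and general constrained optimization, *Computational Optimization and Applications* 45, pp. 209–236, 2010.

[4] R. Andrews, J. Carpentier, and A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428, 2025.

[5] P. Armand and N. N. Tran, An augmented Lagrangian method for equality constrained optimization with rapid infeasibility detection capabilities, *Journal of Optimization Theory and Applications* 181, pp. 197–215, 2019.

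[6] E. G. Birgin, J. M. Martínez, and L. F. Prudente, Optimality properties of an Augmented Lagrangian method on infeasible problems, *Computational Optimization and Applications* 60, pp. 609–631, 2015.

[7] R. H. Byrd, F. E. Curtis, and J. Nocedal, Infeasibility detection and SQP methods for nonlinear optimization, *SIAM Journal on Optimization* 20, pp. 2281–2299, 2010.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120, 2020.

[9] A. Chiche and J. Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, *Journal of Convex Analysis* 23, pp. 425–459, 2016.

[10] A. R. Conn, N. I. M. Gould, and Ph. L. Toint, *LANCELOT: A Fortran Package for Large-Scale Nonlinear Optimization (Release A)*, Springer, Berlin, 1992.

[11] Y.-H. Dai and L. Zhang, Optimization with least constraint violation, arXiv:2010.02493, 2020.

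[12] Y.-H. Dai and L. Zhang, The augmented Lagrangian method can approximately solve convex optimization with least constraint violation, *Mathematical Programming* 200, pp. 633–667, 2023.

[13] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26, pp. 513–534, 2016.

[14] V. Guillemin and A. Pollack, *Differential Topology*, Prentice-Hall, Englewood Cliffs, 1974.

[15] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards* 49, pp. 263–265, 1952.

[16] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *Journal of the ACM* 51, pp. 385–463, 2004.

[17] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research* 4, pp. 425–430, 1979.

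[18] S. A. Vavasis, Black-box complexity of local minimization, *SIAM Journal on Optimization* 3, pp. 60–80, 1993.
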